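# Weak Greedy Coordinate Descent in Truly Sublinear Time for a Single Response and a Preprocessed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse estimators need a number of samples $n$ that is only logarithmic in the number of features $p$. Dhillon, Ravikumar and Tewari asked whether running time can also depend weakly on $p$, and reduced greedy coordinate descent to nearest neighbor search on a preprocessed design. With hashing, the exponent of $p$ tends to $1$ as the number of relevant features or the required accuracy grows. We remove this dependence from the exponent.

For any fixed $\theta,\zeta\in(0,1)$ there are constants $\delta,c>0$ with the following property. Any design with columns in the unit ball can be preprocessed in time $O(np^{1+\zeta})$. Then, given one query in the unit ball that has inner product above $\tau$ with some column, we find with high probability a column with absolute inner product at least $\tau^{1+\theta}$, in time $O(p^{1-\delta}+np^\zeta)$. The threshold is fixed at preprocessing and may be anywhere in $p^{-c/\log\log p}\le\tau\le1/2$.

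In the same time, for any design and any smooth nonnegative convex loss, we compute a sparse predictor whose loss nearly matches or beats the optimal $\ell_1$-penalized objective, for normalized penalties in that range. Its $\ell_1$ norm may exceed that of the optimum. We also stably recover $s$-sparse vectors, for $s\le p^{c/\log\log p}$, from any design with restricted isometry of order $O(s^{1+\theta})$. The main tool is a data structure for multiplying a tall matrix by a Kronecker product of many binary vectors. The constant $\delta$ is very small, and the results are purely asymptotic.

## 1 Introduction

In high-dimensional estimation, sparsity makes the statistical cost of irrelevant features almost disappear. Their computational cost remains, since standard solvers examine each of the $p$ features at least once. This is unavoidable if the design is seen for the first time. Often, however, a design is stored once and responses arrive later, one at a time.

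Dhillon, Ravikumar and Tewari [11] proposed to exploit this. They observed that the greedy choice of a coordinate is a nearest neighbor query among the columns of the design, and they asked for data structures tailored to that query. Their approach was carried to sparse recovery by Jain, Tewari and Dhillon [15], and developed for composite problems by Karimireddy et al. [16].

The difficulty is that the correlations involved are weak. If a response is spread over $s$ features, its best correlation $\tau$ with a single feature can be about $1/\sqrt s$. Andoni et al. [6] determined the optimal trade-off for hashing. On random data, space $p^{1+\rho_u}$ and query time $p^{\rho_q}$ satisfy
$$\sqrt{\rho_q}+\tau\sqrt{\rho_u}\ \ge\ \sqrt{1-\tau^2}.$$
So with any fixed polynomial space, the query exponent is $1-O(\tau)$. Function inversion improves this trade-off at low space [20], but the exponent still tends to $1$.

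The situation is better when polynomially many queries are given together. Valiant [26] showed that fast matrix multiplication then saves a fixed power of $p$ however weak the correlation is; see also [17, 1]. This does not help with one response, whose greedy queries are few and depend on one another. Indeed, such speedups have been regarded as unavailable for online queries [14, 5]. We are led to the following question. *Can a single sparse regression problem be solved in time $p^{1-\delta}$, with $\delta$ independent of sparsity and accuracy?*

We show that it can, after near-linear preprocessing. We assume throughout that the correlation threshold is at least $p^{-c/\log\log p}$, which allows sparsity and inverse accuracy far beyond polylogarithmic in $p$. We prove the following.

- **Search.** A single query can distinguish correlation $\tau$ from $\tau^{1+\theta}$ with an exponent below $1$ that does not depend on $\tau$ (Theorem 1). This is a single-query counterpart of Valiant's theorem. Under a standard hypothesis, the exponent cannot also be independent of $\theta$.
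- **Arbitrary designs.** Greedy descent with these weak steps competes in loss with every vector of small $\ell_1$ norm (Theorem 3).
- **Sparse recovery.** Every design with restricted isometry of order $O(s^{1+\theta})$ can be decoded in truly sublinear time (Theorem 4). Earlier sublinear decoders either construct a special design [13] or have an exponent that tends to $1$ with $s$ [15].

To our knowledge, none of these was known with any fixed polynomial preprocessing.

The results rest on a deterministic data structure (Theorem 2). It multiplies a tall matrix with $D$ columns by a Kronecker product of many binary vectors, at a cost per row that is an arbitrarily small power of $D$. The closest published results that we know are of two kinds. Larsen and Williams [19] save a subpolynomial factor for general Boolean matrix–vector products. Alman, Nogler and Vassilevska Williams [2, 3] save a polynomial factor for entries of a matrix product, but both matrices must be known at preprocessing. Our query is one of superpolynomially many and is not known in advance.

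Several questions remain open. Can the exponent be made small, rather than merely less than $1$? Can the threshold be lowered to $p^{-c}$? Is there a version with practical constants?

## 2 Setup and Notation

The design is $X\in\mathbb R^{n\times p}$, with columns $x_1,\dots,x_p$ and rows $x^1,\dots,x^n$. We write $\|\cdot\|$ for the Euclidean norm and always assume $\|x_j\|\le1$. As in [11], the objective is
$$\mathcal L(w)=\sum_{i=1}^n\ell(\langle w,x^i\rangle,y^i).$$
Its gradient is $\nabla_j\mathcal L(w)=\langle x_j,r(w)\rangle$, where $r(w)_i=\ell'(\langle w,x^i\rangle,y^i)$.

**Assumption A1.** The loss $\ell$ is nonnegative and convex in its first argument, and its derivative $\ell'$ in that argument is $1$-Lipschitz.

This covers the squared loss $(u-y)^2/2$ and the logistic loss.

Fix $\theta,\zeta\in(0,1)$. In Theorems 1, 3 and 4, the symbols $\delta$ and $c$ denote positive constants whose existence is asserted. They, and the constants in $O(\cdot)$, depend only on $\theta$ and $\zeta$. We take $p$ sufficiently large in terms of $\theta$ and $\zeta$. Put
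$$Q=p^{c/\log\log p}.$$
Thus $Q=p^{o(1)}$, but $Q$ grows faster than every power of $\log p$. Logarithms are to base $2$.

**Assumption A2.** The threshold $\tau$ is given at preprocessing and satisfies $1/Q\le\tau\le1/2$.

We use a random access machine with words of logarithmic length. Arithmetic on the real inputs, evaluation of $\ell$ and $\ell'$, and sampling a Gaussian have unit cost. The data structure of Section 4 uses only integers, and we charge for their length. Preprocessing does not see the response, and the response does not depend on its random choices.

### 2.1 Weak Greedy Steps

A *weak greedy query* is a vector $r$ with $\|r\|\le1$. There are two kinds of *valid answer*:

- an index $j$ with $|\langle x_j,r\rangle|\ge\tau^{1+\theta}$;
- the word "none", provided $\max_j|\langle x_j,r\rangle|\le\tau$.

This is a threshold version of the multiplicative greedy step of [11], with factor $\tau^\theta$.

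## 3 Fast Greedy Steps for a Single Query

Our main result is the following (proof in the Supplementary Material).

**Theorem 1.** Under Assumption A2, any design can be preprocessed in randomized time $O(np^{1+\zeta})$ so that each weak greedy query takes time
$$O(p^{1-\delta}+np^\zeta).$$
Suppose a deterministic procedure makes at most $Q^6$ queries, each of which may depend on earlier answers. Then all answers are valid with probability at least $1-e^{-Q}$.

For example, let the columns be uniform in $\{\pm n^{-1/2}\}^n$, with $n\ge6\tau^{-2-2\theta}\log p$. Let the query have correlation above $\tau$ with one column and be independent of the others. By Hoeffding's inequality, that column is the only valid answer with high probability, so Theorem 1 finds it. This is the single-query form of the light bulb problem, and it is the type of instance on which the lower bound for hashing [6] is proved.

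### 3.1 Exact Greedy under Mutual Incoherence

The data structure divides the columns into groups of size at most $p^{\zeta/2}$. On its success event, it flags every group containing a column with $|\langle x_j,r\rangle|\ge\tau$. Moreover, every flagged group contains a column with $|\langle x_j,r\rangle|\ge\tau^{1+\theta}$. For incoherent designs we can afford to scan all flagged groups.

**Lemma 1.** Suppose also that $|\langle x_i,x_j\rangle|\le\tau^{2+2\theta}/2$ for $i\ne j$. Then, with the time and probability bounds of Theorem 1, we can return an exact maximizer of $|\langle x_j,r\rangle|$ whenever the maximum is at least $\tau$.

*Proof.* Let $\tau'=\tau^{1+\theta}$, and suppose $M$ columns satisfy $|\langle x_j,r\rangle|\ge\tau'$. Summing them with suitable signs gives
$$M\tau'\le\Big\|\sum\pm x_j\Big\|\le\sqrt{M+M^2\tau'^2/2}.$$
Hence $M\le2/\tau'^2=p^{o(1)}$. At most $M$ groups are flagged, and scanning them takes time $O(np^\zeta)$. □

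### 3.2 The Role of the Gap

For arbitrary designs, the saving in the exponent must vanish as $\theta\to0$. This follows from the hardness theorem of Rubinstein [23] (proof in the Supplementary Material).

**Lemma 2.** Assume the Strong Exponential Time Hypothesis for randomized algorithms. For all $\delta_0\in(0,1)$ and $C\ge1$ there are constants $\theta>0$ and $\tau\in(0,1/2]$ for which no data structure with preprocessing time $O(np^C)$ answers weak greedy queries in time $O(np^{1-\delta_0})$ with success probability $2/3$.

## 4 A Tailored Data Structure

Following Valiant [26], we amplify the gap between $\tau$ and $\tau^{1+\theta}$ by taking tensor powers, and then add up the columns within each group. This reduces the number of vectors. However, their dimension increases by more than their number decreases. In the batch setting, fast matrix multiplication absorbs the dimension. The next theorem absorbs it for a single query.

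**Theorem 2.** For every $\gamma\in(0,1)$ there is $C\ge1$ such that the following holds. Let $b\ge C$ and $\log\log b\le k\le b$ be integers, and put $D=b^k$. Let $Y$ be an $N\times D$ integer matrix with entries of absolute value at most $D$. After deterministic preprocessing in time $ND^C$, the product
$$Y(q^1\otimes\cdots\otimes q^k)$$
can be computed exactly, for any $q^1,\dots,q^k\in\{0,1\}^b$, in time $(N+D^C)D^\gamma$.

The theorem needs many factors. It therefore does not refute the online matrix–vector conjecture [14], which concerns general vectors.

We will store many rows of $Y$ together in one polynomial. The query substitutes polynomials of its own for $O(\log D)$ of the variables. The desired inner products then appear as coefficients, and all unwanted terms fall on other monomials. Confining unwanted terms in this way is in the spirit of storage codes such as [24].

### 4.1 One Factor

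Let $\nu$ be the least multiple of $20$ with $\nu\ge250\ln b$, and put
$$m=200\nu,\qquad A=20\nu,\qquad g=\nu/20 .$$
We use sets $J_1,\dots,J_b\subseteq[m]$ of size $\nu$ whose pairwise intersections have size at most $g$, as in the designs of Nisan and Wigderson [22].

To obtain them, view a word in $[200]^\nu$ as a subset of $[\nu]\times[200]$. By Hoeffding's inequality, a random word agrees with a fixed word in more than $g$ places with probability at most $e^{-2(0.045)^2\nu}\le1/b$. So $b$ words can be chosen greedily, in time $b^{O(1)}$.

Let $u=(u_1,\dots,u_m)$ be variables. The *$J$-degree* of a polynomial is its total degree in $u_J=(u_i)_{i\in J}$. Let $e_t$ be the elementary symmetric polynomial of degree $t$. We encode $q\in\{0,1\}^b$ by the $\nu$ multilinear polynomials
$$H_q=(H_{q,1},\dots,H_{q,\nu}),\qquad H_{q,t}(u)=\sum_{j=1}^bq_j\,e_t(u_{J_j}).\tag{1}$$
These few polynomials suffice to multiply a monomial by any one of the $b$ bits, up to terms of much lower degree. We write $|\beta|$ for the sum of the entries of $\beta$.

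**Lemma 3.** Let $j\in[b]$, $J=J_j$ and $\beta\in\{0,\dots,A-1\}^J$. There is an integer polynomial $P_{j,\beta}(u_J,\sigma)$, of degree less than $A$ in each $u_i$ and total degree less than $A$ in $\sigma=(\sigma_1,\dots,\sigma_\nu)$, with the following property. For every $q\in\{0,1\}^b$, the polynomial
$$P_{j,\beta}(u_J,H_q(u))-q_ju^\beta$$
has $J$-degree at most $|\beta|/2+\nu A/20$.

The proof combines two known devices. One is a triangular change of basis of the kind used for descent bases [12]. The other splits a product according to which side carries most of its degree, as in the communication protocols of Babai et al. [7] and Ambainis [4].

### 4.2 Many Factors

Using new variables for each factor would require about $A^{mk}=D^{\Theta(\log\log b)}$ rows, which is too many for a polynomial saving. Instead we use the same variables $z=(z_1,\dots,z_m)$ for all factors, at geometrically increasing scales. Each further factor then costs only $100^m=b^{O(1)}$. For $l\in[k]$ put
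$$K_l=100^{l-1},\qquad B_l=AK_l,\qquad \Delta=mB_k,\qquad \Delta'=(m+2)B_k .$$
Write $z^K=(z_1^K,\dots,z_m^K)$.

**Lemma 4.** Let $b\ge2$ and $k\le b$. There is a set $\mathcal E\subseteq\{0,\dots,\Delta-1\}^m$ of size at least $\Delta^m/2$ with the following property. For every integer matrix $Y$ with rows indexed by $\mathcal E$ and columns indexed by $[b]^k$, there is an integer polynomial $G(z,\sigma^1,\dots,\sigma^k)$ such that:

(a) $G$ has degree less than $\Delta$ in each $z_i$, and total degree at most $kA$ in the $k\nu$ variables $\sigma^l_t$.

(b) For all $q^1,\dots,q^k\in\{0,1\}^b$, the polynomial
$$\widehat G(z)=G\big(z,H_{q^1}(z^{K_1}),\dots,H_{q^k}(z^{K_k})\big)\tag{2}$$
has degree less than $\Delta'$ in each variable. For every $\alpha\in\mathcal E$, its coefficient of $z^\alpha$ is entry $\alpha$ of $Y(q^1\otimes\cdots\otimes q^k)$.

Since $(\Delta')^m\le e^2\Delta^m\le15|\mathcal E|$, interpolation recovers the whole product from at most $15$ values of $\widehat G$ per row.

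### 4.3 Evaluation by Tables

At a fixed point $z$, the value (2) is a stored polynomial in $O(\log D)$ variables, evaluated at a point that depends on the query. The coordinates of that point are too large for a complete table. We reduce them by Chinese remaindering. The method is that of Kedlaya and Umans [18], with prime powers and derivatives as in Bhargava et al. [9]. We prove the form that we need.

**Lemma 5.** Fix $\gamma'>0$. Let $P$ be an integer polynomial in at most $d$ variables, of total degree at most $d$, whose coefficients have absolute values summing to at most $2^d$. After preprocessing in time $2^{O(d)}$, we can evaluate $P$ exactly at any point with coordinates in $\{0,\dots,2^d-1\}$ in time $O(2^{\gamma'd})$. The implied constants depend only on $\gamma'$.

Lemmas 3–5 and Theorem 2 are proved in the Supplementary Material.

## 5 Overall Time Complexity

We now use weak greedy queries inside coordinate descent. A small gradient certifies a small loss only if $\langle\nabla\mathcal L(w),w\rangle$ is also controlled. We ensure this by shrinking the iterate, as is usual in relaxed greedy methods [25]. Put
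$$\rho=\sqrt{2\mathcal L(0)},\qquad\lambda=\tau\rho,\qquad W=\rho\,\tau^{-1-\theta}.$$
If $\rho=0$, then $w=0$ is optimal and we return it.

**Algorithm 1** Weak Greedy Coordinate Descent

1. Set $w\leftarrow0$.
2. While $\langle\nabla\mathcal L(w),w\rangle>\lambda^2$, set $w\leftarrow(1-\lambda^2/W^2)\,w$.
3. Make the weak greedy query $r(w)/\rho$. If the answer is "none", return $w$.
4. If the answer is $j$, set $w_j\leftarrow w_j-\nabla_j\mathcal L(w)$ and go to step 2.

**Theorem 3.** Suppose Assumptions A1 and A2 hold. Any design can be preprocessed in time $O(np^{1+\zeta})$ so that, for any response, the following holds with probability at least $1-e^{-Q}$. Algorithm 1 stops after total time $O(p^{1-\delta}+np^\zeta)$, and its output satisfies
$$\mathcal L(w)\le\inf_v\{\mathcal L(v)+\lambda\|v\|_1\}+\lambda^2,\qquad\|w\|_0\le\tau^{-2-2\theta},\qquad\|w\|_1\le W.\tag{3}$$

*Proof.* Suppose that the answers are valid. We show by induction that $\mathcal L$ never increases and that $\|w\|_1\le W$. Assumption A1 gives $(\ell')^2\le2\ell$. Hence $\|r(w)\|^2\le2\mathcal L(w)\le\rho^2$, and the queries lie in the unit ball.

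A coordinate step of length $a$ has $a\ge\rho\tau^{1+\theta}$ and decreases $\mathcal L$ by at least $a^2/2$. The squared lengths therefore sum to at most $\rho^2$. So there are at most $\tau^{-2-2\theta}$ coordinate steps, and their lengths sum to at most $W$. Shrinking does not increase $\|w\|_1$.

For a shrinking step put $\eta=\lambda^2/W^2<1$. Since $\|Xw\|\le W$,
$$\mathcal L((1-\eta)w)\le\mathcal L(w)-\eta\lambda^2+\eta^2W^2/2=\mathcal L(w)-\lambda^4/(2W^2).$$
This completes the induction, and shows that there are at most $\tau^{-6-2\theta}$ shrinking steps.

At termination, $\|\nabla\mathcal L(w)\|_\infty\le\lambda$. By convexity, every $v$ satisfies
$$\mathcal L(w)-\mathcal L(v)\le\langle\nabla\mathcal L(w),w-v\rangle\le\lambda^2+\lambda\|v\|_1 .$$

There are at most $Q^4+1$ queries, so Theorem 1 gives the probability bound. We store $w$ sparsely and maintain $Xw$, so the remaining work is $np^{o(1)}$. Applying Theorem 1 with $\zeta/2$ in place of $\zeta$, and halving $\delta$, absorbs the factors $p^{o(1)}$. □

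In the setting of [11], a minimizer $w^*$ has $s$ nonzero entries, each of magnitude at most $B$. Then (3) gives $\mathcal L(w)-\mathcal L(w^*)\le\lambda sB+\lambda^2$. Hence accuracy $\epsilon$ is reached in time $O(p^{1-\delta}+np^\zeta)$ whenever a threshold satisfying A2 has been chosen with
$$\tau\rho\le\min\{\epsilon/(2sB),\sqrt{\epsilon/2}\}.$$
No condition on the correlations between features is needed. Note that (3) bounds the loss of $w$, and not its penalized objective.

## 6 Sparse Recovery

Under restricted isometry, weak steps also recover the parameter. We restart Algorithm 1 on the current residual and prune after each run, as in CoSaMP [21].

**Theorem 4.** Let $1\le s,T\le Q$ be integers. Suppose that
$$\tfrac12\|v\|\le\|Xv\|\le2\|v\|\qquad\text{whenever }\|v\|_0\le2^{37}s^{1+\theta}.\tag{4}$$
Given $s$, the design can be preprocessed in time $O(np^{1+\zeta})$ so that the following holds. For any $y=Xw^*+\xi$ with $\|w^*\|_0\le s$, with probability at least $1-e^{-Q}$ we compute in time $O(p^{1-\delta}+np^\zeta)$ an $s$-sparse $\hat w$ with
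$$\|\hat w-w^*\|\le2^{-T}\|w^*\|+20\|\xi\|.$$

*Proof.* Take $\tau=1/(512\sqrt s)$, which satisfies A2 for large $p$. Start from $w=0$ and repeat the following $T$ times. Run Algorithm 1 with the squared loss and response $y'=y-Xw$, obtaining $v$. Then replace $w$ by the vector $w'$ that keeps the $s$ entries of $w+v$ of largest magnitude.

Let $e=w^*-w$. It is $2s$-sparse, and $y'=Xe+\xi$. Put $U=2\|e\|+\|\xi\|$, so that $\rho=\|y'\|\le U$ and $\|e\|\le U/2$. Comparing with $e$ in (3),
$$\|y'-Xv\|^2\le\|\xi\|^2+2\tau U\sqrt{2s}\,\|e\|+2\tau^2U^2\le\|\xi\|^2+U^2/256 .$$
Hence $\|X(v-e)\|\le2\|\xi\|+U/16$. The vector $v-e$ has at most $\tau^{-2-2\theta}+2s\le2^{37}s^{1+\theta}$ nonzero entries. So (4) gives $\|v-e\|\le\|e\|/4+5\|\xi\|$.

Since $w'$ is a nearest $s$-sparse vector to $w+v$,
$$\|w'-w^*\|\le2\|v-e\|\le\|w-w^*\|/2+10\|\xi\|.$$
Iterating proves the error bound. There are at most $Q(Q^4+1)\le Q^6$ queries in all, and the time and probability bounds follow as in Theorem 3. □

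A design with independent $N(0,1/(2n))$ entries has columns in the unit ball and satisfies (4), with high probability, once $n\ge C's^{1+\theta}\log p$ for an absolute constant $C'$ [8]. So ordinary Gaussian measurements can be decoded in truly sublinear time, from a factor $O(s^\theta)$ more samples than the usual $s\log p$.

# Supplementary Material

## 7 Proof of Lemma 3

**A change of basis.** Given $\beta$, label $J$ by $1,\dots,\nu$ so that $\beta_1\ge\dots\ge\beta_\nu$, and put $\beta_{\nu+1}=0$. Define
$$a_t=\max\{\beta_t-\beta_{t+1}-1,\,0\}\quad(g<t\le\nu),\qquad a_t=0\quad(t\le g).$$
Let $\bar\beta_i=\beta_i-\sum_{t\ge i}a_t$, with $\bar\beta_{\nu+1}=0$. Then $\bar\beta_t-\bar\beta_{t+1}=\beta_t-\beta_{t+1}-a_t$. So $\bar\beta$ is nonnegative and nonincreasing, and $\bar\beta_t>\bar\beta_{t+1}$ whenever $a_t>0$. Put
$$T_\beta=u^{\bar\beta}\prod_te_t(u_J)^{a_t}.\tag{5}$$

A term in the expansion of (5) is obtained by choosing a $t$-element set $U_\iota\subseteq J$ for each factor $\iota$ equal to $e_t$. Its exponent is $\beta'=\bar\beta+\sum_\iota\mathbf 1_{U_\iota}$. We have $|\beta'|=|\beta|$, and every entry of $\beta'$ is at most $\bar\beta_1+\sum_ta_t=\beta_1<A$. Moreover,
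$$\|\beta'\|^2=\|\bar\beta\|^2+2\sum_\iota\langle\bar\beta,\mathbf 1_{U_\iota}\rangle+\sum_{\iota,\iota'}|U_\iota\cap U_{\iota'}|.$$
Choosing every $U_\iota$ to be an initial segment gives $\beta'=\beta$ and maximizes every summand. Any other choice makes one of the inner products strictly smaller, because $\bar\beta_t>\bar\beta_{t+1}$ when $a_t>0$.

Thus $T_\beta-u^\beta$ is an integer combination of monomials whose exponents have the same sum as $\beta$, entries less than $A$, and smaller norm. By induction on the norm, $u^\beta$ is an integer combination of polynomials $T_{\beta'}$ with $|\beta'|=|\beta|$ and entries less than $A$. By linearity, it suffices to prove the lemma with $T_\beta$ in place of $u^\beta$.

**Splitting the product.** Give each factor $e_t$ in (5) the weight $t-g>0$. Summation by parts bounds the total weight $\Omega$:
$$\Omega=\sum_{t>g}(t-g)a_t\ \ge\ \sum_{t>g}\beta_t-\nu^2\ \ge\ |\beta|-gA-\nu^2=|\beta|-\nu A/10.\tag{6}$$

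In (5), write each factor as $e_t=\sigma_t+(e_t-\sigma_t)$, and expand by choosing one of the two summands in each factor. Let $P$ be the sum of those products in which the factors where $\sigma_t$ was chosen have total weight greater than $\Omega/2$. Its degree in $\sigma$ is at most $\sum_ta_t<A$. Its degree in each $u_i$ is at most $\bar\beta_1+\sum_ta_t<A$.

By the intersection property of the sets,
$$H_{q,t}=q_j\,e_t(u_J)+(\text{a polynomial of }J\text{-degree at most }g).$$
Substitute $\sigma=H_q$. For $t>g$, both $\sigma_t$ and $e_t-\sigma_t$ now have $J$-degree at most $t$. There are two cases.

- If $q_j=0$, then $\sigma_t$ has $J$-degree at most $g$. So every product retained in $P$ has $J$-degree at most $|\beta|-\Omega/2$.
- If $q_j=1$, then $e_t-\sigma_t$ has $J$-degree at most $g$. The difference $T_\beta-P$ is the sum of the discarded products. In each of these, the factors $e_t-\sigma_t$ have total weight at least $\Omega/2$. So each has $J$-degree at most $|\beta|-\Omega/2$.

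In both cases $P(u_J,H_q)-q_jT_\beta$ has $J$-degree at most $|\beta|-\Omega/2$. By (6), this is at most $|\beta|/2+\nu A/20$. □

## 8 Proof of Lemma 4

**The set $\mathcal E$.** For a nonnegative integer vector $\alpha$, and for $l\in[k]$ and $j\in[b]$, define
$$\operatorname{load}_{l,j}(\alpha)=\frac1{\nu B_l}\sum_{i\in J_j}(\alpha_i\bmod B_l).$$
Let $\mathcal E$ consist of the $\alpha\in\{0,\dots,\Delta-1\}^m$ whose loads all lie in $[0.4,0.6]$.

Each $B_l$ divides $\Delta$. So for uniformly random $\alpha$, a load is an average of $\nu$ independent variables in $[0,1]$ with mean in $[0.49,0.5]$. By Hoeffding's inequality, it falls outside $[0.4,0.6]$ with probability at most $2e^{-2(0.09)^2\nu}\le2b^{-4}$. There are $kb\le b^2$ loads, so $|\mathcal E|\ge\Delta^m/2$.

**One scale.** We define a linear operator $\Lambda_{l,j}$ on monomials $z^\alpha$. For $i\in J_j$ let
$$\beta_i=\lfloor(\alpha_i\bmod B_l)/K_l\rfloor\in\{0,\dots,A-1\}.$$
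Extend $\beta$ by zero outside $J_j$, and put $\alpha^0=\alpha-K_l\beta$. Then $\alpha^0_i\bmod B_l<K_l$ for $i\in J_j$. Set
$$\Lambda_{l,j}z^\alpha=z^{\alpha^0}P_{j,\beta}(z_{J_j}^{K_l},\sigma^l).$$
The operator treats $\sigma^1,\dots,\sigma^{l-1}$ as coefficients. It has two properties.

(i) Each monomial $z^{\alpha'}(\sigma^l)^a$ of $\Lambda_{l,j}z^\alpha$ has $|a|<A$ and $\lfloor\alpha'_i/B_l\rfloor=\lfloor\alpha_i/B_l\rfloor$ for all $i$.

This follows from the degree bounds in Lemma 3, since $K_l-1+K_l(A-1)<B_l$.

(ii) Suppose $\operatorname{load}_{l,j}(\alpha)\le0.62$. After substituting $\sigma^l=H_{q^l}(z^{K_l})$, the polynomial $\Lambda_{l,j}z^\alpha$ equals $q^l_jz^\alpha$ plus a combination of monomials with $\operatorname{load}_{l,j}\le0.37$.

Indeed, $|\beta|\le0.62\,\nu A$. By Lemma 3, each error monomial has exponent $\alpha^0+K_l\beta'$ with $\beta'\ge0$ and $\sum_{i\in J_j}\beta'_i\le0.36\,\nu A$. For $i\in J_j$, the residue of its $i$th entry modulo $B_l$ is at most $K_l+K_l\beta_i'$. Its load is therefore at most $1/A+0.36\le0.37$.

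**All scales.** For $\mathbf j=(j_1,\dots,j_k)$ let $f_{\mathbf j}=\sum_{\alpha\in\mathcal E}Y_{\alpha,\mathbf j}z^\alpha$, and define
$$G=\sum_{\mathbf j\in[b]^k}\Lambda_{k,j_k}\cdots\Lambda_{1,j_1}f_{\mathbf j}.$$
Part (a) follows from (i), because each $B_l$ divides $\Delta$.

The polynomials (1) are multilinear. So substituting for $\sigma^l$ raises each exponent of $z$ by less than $AK_l=B_l$. As $\sum_lB_l<2B_k$, the degree bound in (b) follows.

Fix $\mathbf j$. Let $F_0=f_{\mathbf j}$ and $F_l=\Lambda_{l,j_l}F_{l-1}$. Let $\widehat F_l$ denote $F_l$ after all substitutions.

We first check that (ii) applies to every monomial of $F_{l-1}$. This is clear for $l=1$. For $l\ge2$, use (i) and the divisibilities $B_1\mid B_2\mid\cdots\mid B_k$. They show that each exponent of $z$ in $F_{l-1}$ has the same coordinatewise quotients by $B_{l-1}$ as some member of $\mathcal E$. The residues of the two modulo $B_l$ therefore differ by less than $B_{l-1}=B_l/100$. So the load at $(l,j_l)$ is at most $0.61$.

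By (ii), the difference $\widehat F_l-q^l_{j_l}\widehat F_{l-1}$ is a combination of products of the following form. One factor is a monomial whose load at $(l,j_l)$ is at most $0.37$. The other is a substituted monomial in $\sigma^1,\dots,\sigma^{l-1}$, whose degree in each $z_i$ is at most
$$B_1+\dots+B_{l-1}\le B_l/99.$$
Adding a nonnegative integer to an exponent increases its residue by at most that integer. Hence every monomial of the difference has load at most $0.37+1/99<0.4$ at $(l,j_l)$. Its exponent is therefore outside $\mathcal E$.

So for $\alpha\in\mathcal E$, the coefficient of $z^\alpha$ in $\widehat F_l$ is $q^l_{j_l}$ times its coefficient in $\widehat F_{l-1}$. By induction, its coefficient in $\widehat F_k$ is $Y_{\alpha,\mathbf j}\prod_lq^l_{j_l}$. Summing over $\mathbf j$ proves (b). □

## 9 Proof of Lemma 5

Define the Hasse derivatives by $P(x+y)=\sum_aP^{[a]}(x)y^a$. They have integer coefficients, vanish for $|a|>d$, and satisfy
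$$P^{[a]}(x+y)=\sum_{a'}\binom{a+a'}{a}P^{[a+a']}(x)\,y^{a'}.\tag{7}$$
The absolute values of the coefficients of $P^{[a]}$ sum to at most $4^d$. So $|P^{[a]}(x)|\le2^{d(h+2)}$ when the coordinates of $x$ are nonnegative integers with at most $h$ bits.

Let $h_*$ be a large constant depending on $\gamma'$. Tabulate $P^{[a]}(x)$ for all $|a|\le d$ and all $x$ whose coordinates have at most $h_*$ bits. There are at most $4^d2^{h_*d}$ entries, and they can be computed in time $2^{O(d)}$.

Now suppose that we need $P^{[a]}(x)$, where the coordinates of $x$ have at most $h$ bits and $h>h_*$. Put $\mu=\lceil2d/h\rceil$. For each prime $\varpi\le h^2$, let $x'=x\bmod\varpi$. Since $\varpi$ divides $x-x'$, identity (7) gives
$$P^{[a]}(x)\equiv\sum_{|a'|<\mu}\binom{a+a'}{a}P^{[a+a']}(x')\,(x-x')^{a'}\pmod{\varpi^\mu}.$$
We compute the values $P^{[a+a']}(x')$ recursively, with $h$ replaced by $\lceil2\log h\rceil\le h/4$.

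For large $h$, the product of the primes up to $h^2$ is at least $2^{h^2}$, by the prime number theorem. So the product of the moduli is at least $2^{2dh}>2\cdot2^{d(h+2)}$. Chinese remaindering then determines $P^{[a]}(x)$.

Since $\mu-1\le2d/h$, for large $h_*$ the number of recursive calls is at most
$$h^2\binom{d+\mu-1}{\mu-1}\le h^2\big(e(1+h/2)\big)^{2d/h}\le h^2\,2^{d/\sqrt h}.$$
Along the recursion, $h$ starts at $d$ and falls by a factor of at least $4$ each time. The sum of $h^{-1/2}$ over the levels with $h>h_*$ is therefore at most $2/\sqrt{h_*}$. So the recursion tree has at most $d^{O(\log d)}2^{2d/\sqrt{h_*}}$ nodes. Each accounts for $d^{O(1)}$ bit operations. Taking $h_*\ge(4/\gamma')^2$ proves the lemma. □

## 10 Proof of Theorem 2

Since $k\ge\log\log b$,
$$\log\big((\Delta')^m\big)=O\big(\log b\,(k+\log\log b)\big)=O(\log D).$$
In particular, $|\mathcal E|=D^{O(1)}$. Divide the rows of $Y$ into blocks of $|\mathcal E|$ rows, padding the last block with zeros. It suffices to preprocess one block in time $D^{O(1)}$, with exponent depending on $\gamma$, and to answer a query on it in time $|\mathcal E|D^\gamma$.

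**Preprocessing.** Find a prime $R>\max\{2D^2,\Delta'\}$ with $R=D^{O(1)}$. Compute the polynomial $G$ of Lemma 4 modulo $R$. The constructions in Sections 7 and 8 are explicit. They take time polynomial in $D\Delta^m2^{k(A+\nu)}=D^{O(1)}$.

For each $z\in\{0,\dots,\Delta'-1\}^m$, regard $G(z,\cdot)$ as an integer polynomial with coefficients in $\{0,\dots,R-1\}$. It has $k\nu$ variables, degree at most $kA$, and at most $2^{k(A+\nu)}$ terms. So Lemma 5 applies with
$$d=k(A+\nu)+\lceil\log R\rceil\le C_0\log D,$$
where $C_0$ is an absolute constant. Build its tables with $\gamma'=\gamma/(2C_0)$.

**Query.** At each grid point $z$, compute the values $H_{q^l,t}(z^{K_l})$ modulo $R$ directly from (1). This takes time $b(\log D)^{O(1)}$. Then use the tables to obtain $\widehat G(z)$ modulo $R$, in time $O(D^{\gamma/2})$.

Interpolate $\widehat G$ over $\mathbb F_R$, one variable at a time. This costs $\Delta'(\log D)^{O(1)}$ per grid point. By Lemma 4, the coefficients indexed by $\mathcal E$ are the desired entries modulo $R$. These entries have absolute value at most $D^2<R/2$, so they are determined.

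As $b\to\infty$, we have
$$b=D^{1/k}=D^{o(1)},\qquad \Delta'=O(100^k\log^2b)=D^{o(1)},$$
uniformly over the permitted $k$. There are at most $15|\mathcal E|$ grid points. So for large $b$ the query takes time at most $|\mathcal E|D^\gamma$. □

## 11 Proof of Theorem 1

**Parameters.** Apply Theorem 2 with $\gamma=\theta/100$, obtaining $C$. Put
$$\kappa=\frac{\zeta}{2C+2},\qquad c=\frac{\kappa}{100},\qquad\delta=\frac{\kappa\theta}{50},\qquad k=\lceil\log\log p\rceil.$$
Let $b$ be the largest even integer with $b^k\le p^\kappa$, and let $b_0=b/2$. For large $p$, the hypotheses of Theorem 2 on $b$ and $k$ hold. Also $D=b^k=p^{\kappa-o(1)}$ and $Q\le b_0^{1/48}$.

Let $h$ be the largest even integer with $\tau^h\ge b_0^{-1/12}$. By A2, we have $2\le h\le\log b_0$ and
$$b_0^{-1/12}\le\tau^h\le b_0^{-1/24}.\tag{8}$$

**Sketches.** Add two coordinates to every vector. Use the first to make the columns unit vectors, and the second to do the same for the query. The inner products $\langle x_j,r\rangle$ do not change.

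For $l\in[k]$ define a random map $\psi_l$ into $\{\pm1\}^{b_0}$. Each coordinate of $\psi_l(x)$ is a product of $h$ signs $\operatorname{sgn}\langle\mathbf g,x\rangle$, where all the vectors $\mathbf g$ are independent standard Gaussians. For unit vectors, the random hyperplane identity [10] states that
$$\mathbb E[\operatorname{sgn}\langle\mathbf g,x\rangle\operatorname{sgn}\langle\mathbf g,r\rangle]=\phi(\langle x,r\rangle),\qquad\phi(t)=\tfrac2\pi\arcsin t .$$

Fix a query $r$, and put $Z_{l,j}=\langle\psi_l(x_j),\psi_l(r)\rangle/b_0$. By Hoeffding's inequality,
$$\big|Z_{l,j}-\phi(\langle x_j,r\rangle)^h\big|\le b_0^{-1/4}\qquad\text{for all }l,j,\tag{9}$$
except with probability $2pk\,e^{-\sqrt{b_0}/2}\le e^{-Q^{20}}$.

**Scores.** Assume (9). Let
$$Z_j=\prod_lZ_{l,j},\qquad t_0=\phi(\tau)^h,\qquad \omega=\tau^{\theta h},\qquad V=(t_0/2)^k.$$
Since $\phi(\tau)\ge2\tau/\pi\ge\tau^2$, inequality (8) gives $t_0\omega\ge\tau^{3h}\ge b_0^{-1/4}$. It also gives $4\omega\le b^{-\theta/25}$ for large $p$. We obtain three bounds.

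- If $|\langle x_j,r\rangle|\ge\tau$, then each $Z_{l,j}\ge t_0-t_0\omega\ge t_0/2$. So $Z_j\ge V$.
- If $|\langle x_j,r\rangle|<\tau^{1+\theta}$, then convexity of $\phi$ on $[0,1]$ gives $\phi(\langle x_j,r\rangle)^h\le t_0\omega$. So $|Z_j|\le(2t_0\omega)^k\le VD^{-\theta/25}$.
- For every $j$, we have $Z_j\ge-VD^{-\theta/25}$. Indeed, the common mean of the $Z_{l,j}$ is nonnegative, since $h$ is even. If one of them is negative, this mean is at most $b_0^{-1/4}$, and again $|Z_j|\le(2t_0\omega)^k$.

**Groups.** Divide the columns into groups of size $\lfloor D^{\theta/25}/3\rfloor$, with the last possibly smaller. Flag a group if the sum of its scores $Z_j$ exceeds $V/2$.

A group containing a column with $|\langle x_j,r\rangle|\ge\tau$ has sum at least $2V/3$, so it is flagged. A group in which every column has $|\langle x_j,r\rangle|<\tau^{1+\theta}$ has sum at most $V/3$, so it is not. If no group is flagged, answer "none". Otherwise scan one flagged group and return its best column. Under (9), the answer is valid.

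To compute the sums, form the matrix $Y$ that has, for each group $\mathcal G$, the row
$$\sum_{j\in\mathcal G}\ \bigotimes_{l=1}^k\big(\psi_l(x_j),-\psi_l(x_j)\big)\ \in\mathbb Z^D.$$
Its entries have absolute value at most $D$. Preprocess it by Theorem 2. For a query $r$, take
$$q^l=\tfrac12\big(\mathbf 1+\psi_l(r),\ \mathbf 1-\psi_l(r)\big)\in\{0,1\}^b.$$
Entry $\mathcal G$ of $Y(q^1\otimes\cdots\otimes q^k)$ is then $b_0^k\sum_{j\in\mathcal G}Z_j$.

**Time.** A sketch takes time $O(nkbh)=np^{o(1)}$. Preprocessing therefore takes time
$$np^{1+o(1)}+O(pkD)+pD^C=O(np^{1+\zeta}).$$
The matrix $Y$ has $O(pD^{-\theta/25})$ rows. So the product takes time
$$O\big(pD^{-3\theta/100}+D^{C+1}\big)=O(p^{1-\delta}+p^{\zeta/2}).$$
Scanning a group takes time $O(nD)=O(np^{\zeta/2})$.

**Adaptive queries.** Each answer takes one of $p+1$ values. A deterministic procedure making at most $Q^6$ queries can therefore ask only queries from a fixed set of size at most $(p+2)^{Q^6}\le e^{Q^7}$. By the union bound, (9) holds for all of them except with probability $e^{Q^7-Q^{20}}\le e^{-Q}$. □

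## 12 Proof of Lemma 2

Rubinstein [23, Corollary 1.3 and Theorem 4.1] proves the following under the hypothesis. For all $\delta',C'>0$ there is $\epsilon\in(0,1]$ such that $(1+\epsilon)$-approximate nearest neighbor search among $p$ points of a Hamming cube of dimension $O(\log p)$ is impossible with preprocessing time $O(p^{C'})$ and query time $O(p^{1-\delta'})$. His reduction is deterministic, so the randomized hypothesis excludes randomized data structures.

Take $\delta'=\delta_0/2$ and $C'=C+1$. Put $\tau=4^{-1-\epsilon/3}$ and $\theta=\epsilon/4$, so that
$$4^{-1-\epsilon}<\tau^{1+\theta}<\tau<1/4.$$

Distance zero can be detected with a trie. For each of the $O(\log p)$ other possible distances $a$, draw $n$ random subsets of the coordinates. Each subset includes each coordinate independently with probability $(1-4^{-1/a})/2$. Map a point to the vector of its $n$ parities on these subsets, written as $\pm n^{-1/2}$.

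The images of two points at distance $a'$ have expected inner product $4^{-a'/a}$. For a suitable $n=O_\epsilon(\log p)$, Hoeffding's inequality shows the following with high probability. Points within distance $a$ of the query have inner product above $\tau$. Points beyond distance $(1+\epsilon)a$ have absolute inner product below $\tau^{1+\theta}$.

Make one weak greedy query for each $a$, and return the closest point found. When $a$ is the true nearest distance, a valid answer is a $(1+\epsilon)$-approximate nearest neighbor. A constant number of independent repetitions brings the success probability above $2/3$. The preprocessing time is $O(p^C\log^2p)$ and the query time is $O(p^{1-\delta_0}\log^2p)$, contradicting Rubinstein's theorem. □
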